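# Stable Formigrams and the Rigidity of Single Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Mémoli summarize a group of moving animals by applying single linkage clustering at every instant, and they prove that the resulting *formigram* is stable. Single linkage suffers from chaining and reacts to every brief encounter, so one would like the same guarantee for a more selective method.

We prove a converse to their theorem. It holds already for collision-free, piecewise linear, arbitrarily slow motions of a fixed finite set in the plane. Consider a method that reads distances in a sliding time window of radius $W$ and that, on motionless data, ignores labels and leaves remote points unclustered. If it is uniformly continuous for the distances of Kim and Mémoli, then it is single linkage at some threshold $\delta$, up to a time error of $W$ and the treatment of distances equal to $\delta$. The error $W$ is optimal.

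We then allow perturbations in scale as well as time, and study hierarchical methods on general dynamic metric spaces whose distances change at rate at most $v$. Under a natural normalization, a method with window radius $W$ and Lipschitz constant $L$ departs from single linkage by $O(L(W+\Lambda/v))$ on motionless data of diameter $\Lambda$, whatever the number of points. This is optimal up to a constant factor when there are at least three points, $L\ge2$, and the bound is below $\Lambda$.

## 1 Introduction

Given a finite metric space that varies with time, one can cluster it at each instant and record how the clusters merge and split. Kim and Mémoli [9] call such a record a formigram. They define a distance $d_I^{\mathrm{dyn}}$ between dynamic metric spaces and a distance $d_I^F$ between formigrams. For single linkage $C_\delta$ at threshold $\delta$ and tame inputs, they prove [9, Theorem 5]
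$$d_I^F\big(C_\delta(\gamma),C_\delta(\gamma')\big)\le d_I^{\mathrm{dyn}}(\gamma,\gamma').\tag{1}$$

The applications that motivate formigrams often use more selective notions of a group. Convoys [8] are defined by density-based clustering, and the groups of [1] have a minimum size and duration. We ask whether $C_\delta$ in (1) can be replaced by another method. We are willing to accept a worse modulus of continuity, to let the method look a bounded time into the past and future, and to consider only slow planar motions. Even then, essentially no other method exists.

The reason is that $d_I^{\mathrm{dyn}}$ allows each pair of points its own small time shift. A crowd can therefore be replaced by nearby data in which the pairs take turns being at their closest. With speed bounded, one such replacement moves the points only slightly. The main work is to chain these replacements, within Euclidean space, until only isolated encounters between two points remain.

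**Related work.** For static data, single linkage has axiomatic characterizations due to Jardine and Sibson [7] and to Carlsson and Mémoli [3, 4]. Those of [3, 4] assume functoriality under distance non-increasing maps. We assume no monotonicity and derive it from stability. Martínez-Pérez [13] proved that adding unchaining conditions to linkage-based algorithms destroys Gromov-Hausdorff stability, under some hypotheses. That result concerns a particular family of algorithms. Stable density-sensitive methods for static data do exist, for suitable distances [14].

For dynamic data, (1) was extended to barcodes in [10] and to multiscale summaries in [11]. The negative result closest to ours is in [10, Section 10], where the extension to higher homology is shown to fail. A decomposition of the formigram *distance* into contributions of pairs appears in [12]. We show that stability forces such a decomposition on the *method*. Our deformations are expansive motions, a notion we borrow from rigidity theory (see [5]).

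**Our contributions.**

1. We determine what a stable method with a bounded window can do on generic motionless configurations in $\mathbf R^m$, $m\ge2$. Its output is a join of contributions of single pairs (Theorem 1). This excludes DBSCAN, complete linkage, average linkage and $k$-means with non-degenerate parameters, however they are extended to moving data within a bounded window (Corollary 1).
2. If the method also ignores labels and isolates remote points, then on collision-free piecewise linear motions it is single linkage, up to ties and a time error equal to the window radius (Theorem 2). The error is optimal, and the hypotheses on dimension, window, labels and remote points are all needed (Section 3.4).
3. For normalized hierarchical methods on general dynamic metric spaces, and the more tolerant distances of [10, 11], we bound the departure from single linkage on motionless data in terms of the Lipschitz constant, the window and the speed (Theorem 3). Two density-sensitive methods show how far this bound is attained (Theorem 4).

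## 2 Background

Throughout, $X$ is a fixed set with $n\ge2$ elements. A *pair* is a two-element subset $e\subset X$.

### 2.1 Partitions and formigrams

**Partitions and cuts.** Let $\mathcal P(X)$ be the set of partitions of $X$. We write $\Pi\le\Pi'$ if $\Pi$ refines $\Pi'$, $\bigvee$ for the finest common coarsening (the *join*), and $|\Pi|$ for the number of blocks. We often use the fact that comparable partitions with equally many blocks are equal.

A *cut* is a partition $\Sigma$ with two blocks, and $\Pi$ *crosses* $\Sigma$ if $\Pi\not\le\Sigma$. A join crosses $\Sigma$ exactly when one of its terms does. Also, $\Pi\le\Pi'$ exactly when $\Pi'$ crosses every cut that $\Pi$ crosses.

**Formigrams [9].** We need only formigrams in which all points are always present. These are maps $\theta:\mathbf R\to\mathcal P(X)$ that have locally finitely many discontinuities and satisfy *comparability*: for every $c$, we have $\theta(t)\le\theta(c)$ for all $t$ near $c$.

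Put $[t]^\varepsilon=[t-\varepsilon,t+\varepsilon]$. Let $R\subset X\times X$ be a correspondence, that is, a relation whose two projections are onto. Write $\Pi\le_R\Pi'$ if $R$ sends each block of $\Pi$ into a single block of $\Pi'$. This implies $|\Pi|\ge|\Pi'|$. We call $R$ an *$\varepsilon$-correspondence* between $\theta$ and $\theta'$ if, for all $t$,
$$\theta(t)\le_R\bigvee_{[t]^\varepsilon}\theta'\qquad\text{and}\qquad\theta'(t)\le_{R^{-1}}\bigvee_{[t]^\varepsilon}\theta .$$
The distance $d_I^F(\theta,\theta')$ is the infimum of the $\varepsilon$ for which one exists. Following chains of blocks gives $\bigvee_{\mathbf R}\theta\le_R\bigvee_{\mathbf R}\theta'$, and likewise for $R^{-1}$. Hence
$$d_I^F(\theta,\theta')<\infty\quad\Longrightarrow\quad\Big|\bigvee_{\mathbf R}\theta\Big|=\Big|\bigvee_{\mathbf R}\theta'\Big|.\tag{2}$$

### 2.2 Dynamic metric spaces

**DMSs [9].** A *dynamic metric space* (DMS) over $X$ is a continuous family $\gamma(t)$, $t\in\mathbf R$, of pseudo-metrics on $X$, at least one of which is a metric. It is *tame* if each level set of each function $\gamma(\cdot)(e)$ has finitely many components in every bounded interval.

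We call $\gamma,\gamma'$ *$\varepsilon$-close* if, for all times $t$ and pairs $e$,
$$\min_{s\in[t]^\varepsilon}\gamma'(s)(e)\le\gamma(t)(e)\qquad\text{and}\qquad\min_{s\in[t]^\varepsilon}\gamma(s)(e)\le\gamma'(t)(e).\tag{3}$$
The distance $d_I^{\mathrm{dyn}}$ is defined by the same inequalities, optimized over correspondences. Thus $\varepsilon$-close DMSs satisfy $d_I^{\mathrm{dyn}}\le\varepsilon$.

**Single linkage.** Let $C_\delta(d)$ be the partition into components of the graph with edges $\{e:d(e)\le\delta\}$. Define $C_{<\delta}(d)$ using strict inequality. Both apply to DMSs instant by instant.

## 3 Clustering methods for swarms

### 3.1 The definition of a method

**Swarms.** Fix a dimension $m\ge2$ and a speed limit $v>0$. A *configuration* is an injective map $P:X\to\mathbf R^m$, and $d_P$ is its metric. It is *generic* if no two distinct pairs span parallel or equal lines. Generic configurations are dense. A *swarm* is a DMS $\gamma(t)=d_{P(t)}$, where every $P(t)$ is a configuration and each point moves piecewise linearly with speed at most $v$. Swarms are tame.

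**Methods.** A *method* $M$ assigns a formigram $M(\gamma)$ to every swarm $\gamma$. It has *horizon* $W\in[0,\infty)$ if
$$\gamma(t+s)=\gamma'(t'+s)\ \text{ for all }|s|\le W\quad\Longrightarrow\quad M(\gamma)(t)=M(\gamma')(t').$$
The restriction of $\gamma$ to $[t]^W$ is its *window* at $t$.

On the swarm that rests forever at $P$, such a method has a constant output $F(P)$. We call $F$ the *static rule* of $M$. The method is

- *symmetric* if permuting the labels of $P$ permutes $F(P)$ in the same way;
- *isolating* if there is $r_0$ such that $\{x\}$ is a block of $F(P)$ whenever $x$ is at distance at least $r_0$ from all other points.

Both conditions concern only motionless data.

**Stability.** We call $M$ *stable* if for every $\eta>0$ there is $\varepsilon>0$ such that $\varepsilon$-close swarms satisfy $d_I^F(M(\gamma),M(\gamma'))<\eta$. We call $M$ *weakly stable* if there is $\varepsilon_0>0$ such that $\varepsilon_0$-close swarms satisfy $d_I^F(M(\gamma),M(\gamma'))<\infty$. An inequality like (1), with any modulus of continuity, implies both.

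### 3.2 Stable methods see only pairs

A static rule is a *pair rule* if there are order-reversing maps $F_e:(0,\infty)\to\mathcal P(X)$, one for each pair $e$, such that
$$F(P)=\bigvee_eF_e\big(d_P(e)\big)\qquad\text{for all generic }P.\tag{4}$$

**Theorem 1** *The static rule of a weakly stable method with finite horizon is a pair rule.*

See Appendix A for the proof. Conversely, given left-continuous order-reversing maps $F_e$, applying formula (4) at every instant defines a method of horizon $0$. By (3), the identity is an $\varepsilon$-correspondence between its outputs on $\varepsilon$-close swarms.

**Corollary 1** *Let $n\ge3$, and let $M$ have finite horizon. Suppose its static rule is one of the following:*

- *DBSCAN [6] with positive radius and $3\le\mathrm{minPts}\le n$, noise points being singletons;*
- *complete or average linkage, cut at a height $h>0$;*
- *$k$-means, with $2\le k\le n-1$.*

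*Then for every $\varepsilon>0$ there are $\varepsilon$-close swarms whose formigrams under $M$ are at infinite distance.*

**Proof.** We show that none of these is a pair rule. Suppose (4) holds, and evaluate it on generic configurations with one pair at distance $r$ and all other distances very large.

For DBSCAN, this shows that every $F_e(r)$ is discrete. Yet a tight clump is a cluster. For the two linkage rules, it shows that $F(P)=C_h(d_P)$ for generic $P$. This fails for three nearly collinear points, far from the others, with consecutive distances just below $h$.

Finally, (4) makes $F(\lambda P)$ independent of the generic configuration $P$ in the limit $\lambda\to\infty$. But if $P$ consists of $k$ tight, well separated clumps, $k$-means returns these clumps at every scale. $\square$

### 3.3 The rigidity theorem

**Theorem 2 (Rigidity theorem)** *Let $M$ be a stable, symmetric, isolating method with horizon $W$. There is $\delta\in[0,\infty)$ such that, for every swarm $\gamma$ and every $t$,*
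$$M(\gamma)(t)\le\bigvee_{[t]^W}C_\delta(\gamma)\qquad\text{and}\qquad C_{<\delta}(\gamma)(t)\le\bigvee_{[t]^W}M(\gamma).\tag{5}$$
*Consequently, $d_I^F(M(\gamma),C_\delta(\gamma))\le W$ unless some distance function of $\gamma$ has a local minimum with value $\delta$. If $W=0$, then $M=C_\delta$.*

We prove Theorem 2 in Appendix A. The second inequality in (5) says that $M$ must report every encounter at distance less than $\delta$ within time $W$. This holds however brief the encounter is, and even if it is the only link between two large groups.

In the exact setting of (1), the conclusion extends to non-Euclidean data.

**Corollary 2** *Let $F$ assign a partition to each pseudo-metric on $X$, and be symmetric and isolating. Suppose that $F\circ\gamma$ is a formigram for every tame DMS $\gamma$ over $X$, and that $\gamma\mapsto F\circ\gamma$ is Lipschitz from $d_I^{\mathrm{dyn}}$ to $d_I^F$. Then there is $\delta$ such that $F(d)=C_\delta(d)$ for every metric $d$.*

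**Proof.** By Theorem 2, $F=C_\delta$ on planar configurations. Let $d$ be any metric. Start from a very large planar configuration with no three points collinear. For each pair $e$ in turn, move one point straight toward the other until their distance is $d(e)$, then move it back. Repeating this gives a periodic DMS $\gamma$ whose entrywise minimum is $d$. Define $\gamma'$ by inserting, after each period, a linear interpolation of metrics to $d$ and back.

Both DMSs are at finite distance from the constant DMS $d$. Applying (2) with $\gamma$ gives $|C_\delta(d)|=|F(d)|$. The join of $F\circ\gamma'$ over all times also has this many blocks, and it coarsens both $C_\delta(d)$ and $F(d)$. So these two partitions are equal. $\square$

### 3.4 Sharpness

Let $\delta>0$ and $n\ge3$. For a function $d$ on pairs, let $G(d)$ be the finest partition that merges every triple whose three pairs have $d\le\delta$. This rule is symmetric and isolating. It merges tight triples but never an isolated pair, so it violates (5) on motionless data for every threshold.

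**The time error.** The delayed method $M(\gamma)(t)=C_\delta(\gamma)(t-W)$ satisfies all hypotheses of Theorem 2. On a swarm with a single encounter of finite duration, its output is at distance exactly $W$ from $C_\delta(\gamma)$.

**The dimension.** On the line, applying $G$ at every instant is stable. Indeed, let $\gamma,\gamma'$ be $\varepsilon$-close, and let a triple have diameter at most $\delta$ in $\gamma(t)$. The order of the points of $\gamma'$ never changes. The two outer members of the triple in this order come within $\delta$ during $[t]^\varepsilon$, and the third lies between them.

**The horizon.** Assign to $\gamma$ the constant formigram $G(\inf_t\gamma(t))$, where the infimum is entrywise. This method has identical outputs on $\varepsilon$-close swarms, and it agrees with $G$ on motionless data.

**Symmetry and isolation.** Without symmetry, each pair may have its own threshold. Without isolation, a method may merge all of $X$ whenever some pair is within $\delta$. Both are stable pair rules.

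## 4 Hierarchical methods and distances with slack

Closeness in the sense of (3) allows errors in time but none in scale. The slack distances of [10, 11] allow both, and $d_I^F$ can be relaxed in the same way. Density-sensitive methods then become possible, and we measure their cost. In this section the inputs are all DMSs over $X$ whose distance functions are $v$-Lipschitz. They need not be Euclidean.

### 4.1 A lower bound

**Hierarchical methods.** A *hierarchical method* $H$ assigns to $\gamma$ and $t$ an ultrametric $H(\gamma)(t)$ on $X$, with zero values allowed. Horizons are defined as before, and $H(d)$ denotes the output on the constant DMS at a metric $d$. Let $\mathrm{SL}(d)(x,y)$ be the minimum, over chains from $x$ to $y$, of the longest step. Let $E_r$ be the metric with all distances equal to $r$.

We call $H$ *normalized* if $d\mapsto H(d)$ commutes with permutations of $X$, $H(d)\ge\mathrm{SL}(d)$ for all $d$, and $H(E_r)=E_r$ for all $r>0$.

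For an example with $n\ge3$, let $\mathrm{core}_d(x)$ be the distance from $x$ to its second nearest other point, and put
$$d^*(x,y)=\max\{d(x,y),\ \mathrm{core}_d(x),\ \mathrm{core}_d(y)\}.$$
Then $\mathrm{SL}(d^*)$, the hierarchy underlying HDBSCAN [2], is normalized.

**Stability with slack.** Two DMSs are *$\varepsilon$-close with slack* if (3) holds after adding $\varepsilon$ to the right-hand sides. This is the $\lambda$-slack condition of [10, 11] for the identity correspondence, in units where $\lambda=1$.

For a cut $\Sigma=\{A,B\}$, put $\mathrm{gap}_\Sigma(u)=\min_{a\in A,\,b\in B}u(a,b)$. We call $H$ *$L$-stable* if, whenever $\gamma,\gamma'$ are $\varepsilon$-close with slack,
$$\inf_{s\in[t]^{L\varepsilon}}\mathrm{gap}_\Sigma\big(H(\gamma')(s)\big)\le\mathrm{gap}_\Sigma\big(H(\gamma)(t)\big)+L\varepsilon\qquad\text{for all }t\text{ and }\Sigma.$$
Equivalently, the partition for $\gamma$ at time $t$ and scale $\delta$ refines the join over $[t]^{L\varepsilon}$ of the partitions for $\gamma'$ at any scale above $\delta+L\varepsilon$. Since $\mathrm{gap}_\Sigma(\mathrm{SL}(d))=\mathrm{gap}_\Sigma(d)$, single linkage is $1$-stable.

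**Theorem 3** *Let $H$ be a normalized, $L$-stable hierarchical method with horizon $W$. For every metric $d$ of diameter $\Lambda$,*
$$\mathrm{SL}(d)\le H(d)\le\mathrm{SL}(d)+13L\Big(W+\frac{2\Lambda}{v}\Big).$$

See Appendix B for the proof. There is no static counterpart, since $d\mapsto\mathrm{SL}(d^*)$ is $1$-Lipschitz in the sup norm.

**Corollary 3** *Suppose also that $H(cd)=cH(d)$ for all $c>0$ and all metrics $d$, and that $\|H(d)-\mathrm{SL}(d)\|_\infty\ge\beta\operatorname{diam}(d)$ for some $d$. Then $L\ge\beta v/26$, whatever the horizon.*

**Proof.** Apply Theorem 3 to $cd$, divide by $c$, and let $c\to\infty$. $\square$

For $\mathrm{SL}(d^*)$, shortening one distance of $E_1$ gives $\beta$ arbitrarily close to $1$. Every finite-horizon extension of this hierarchy therefore has $L\ge v/26$. Applying it at every instant gives $L=1+2v$ (Appendix B). So for $v\ge1$, no temporal smoothing within a bounded window gains more than a constant factor.

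### 4.2 Matching constructions

**Theorem 4** *Let $n\ge3$, $L\ge1$, $W\ge0$ and $v,\Lambda>0$. There is a normalized, $L$-stable hierarchical method $H$ with horizon $W$ such that*
$$\sup_{\operatorname{diam}(d)=\Lambda}\|H(d)-\mathrm{SL}(d)\|_\infty\ \ge\ \min\Big\{\Lambda,\ \frac{L-1}{2}\max\Big(W,\frac{\Lambda}{v}\Big)\Big\}.$$

We prove Theorem 4 in Appendix B. It shows that Theorem 3 is optimal up to an absolute factor whenever $n\ge3$, $L\ge2$ and its error term is at most $\Lambda$.

## 5 Conclusion and Discussion

Among symmetric, isolating methods with a finite horizon, stability in the sense of [9] characterizes single linkage, up to ties and the unavoidable time error. Slow, collision-free planar motions already force this.

A more selective method must give something up. It can accept errors in scale, at the cost determined in Section 4. It can also output a summary indexed by time intervals, as in [11], in place of a formigram.

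We have not optimized the constant in Theorem 3. Its proof uses non-Euclidean metrics, and we do not know the corresponding trade-off for planar swarms.

## Appendix A

Let $M$ have horizon $W$ and be weakly stable with constant $\varepsilon_0$. Put
$$T(\gamma)=\bigvee_{\mathbf R}M(\gamma),\qquad\tau=\frac{\varepsilon_0}{n(n-1)},\qquad\rho=v\tau,\qquad\|P\|=\max_x|P_x|.$$
If $\|P-Q\|\le\rho$, the segment from $P$ to $Q$ can be traversed in time $\tau$.

**Linked swarms.** Two swarms are *linked* if they are the ends of a finite sequence of swarms in which consecutive terms are $\varepsilon_0$-close. By (2),
$$\gamma,\gamma'\text{ linked}\quad\Longrightarrow\quad|T(\gamma)|=|T(\gamma')|.\tag{6}$$
Two operations produce linked swarms.

- *Inserting a pause.* Inserting a pause of length $s$ gives an $s$-close swarm. A long pause can be inserted in short pieces.
- *Slowing down.* Suppose $\gamma$ moves only during $[-b,b]$. For $\lambda,\lambda'\ge1$, the swarms $\gamma(\cdot/\lambda)$ and $\gamma(\cdot/\lambda')$ are $b|\lambda-\lambda'|$-close. So they are all linked to $\gamma$.

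**Expansions.** Write $P\to Q$ if
$$\big\langle P_x-P_y,\ (Q_x-Q_y)-(P_x-P_y)\big\rangle\ge0\qquad\text{for all }x\ne y.\tag{7}$$
Along the segment from $P$ to $Q$, each squared distance is convex, and (7) says that its initial derivative is non-negative. Hence all distances are non-decreasing, and $P'\to Q'$ whenever $P'$ precedes $Q'$ on the segment. If $S$ is a symmetric matrix with all eigenvalues at least $1$, then $P\to SP$.

**Lemma 1** *Let $P$ be a configuration.*

*(a) If a swarm $\gamma=d_{Q(\cdot)}$ satisfies $P\to Q(s)$ and $\|Q(s)-P\|\le\rho$ for all $s\in[t]^W$, then $M(\gamma)(t)\le F(P)$.*

*(b) If $P\to Q$, then $F(Q)\le F(P)$.*

*(c) If $A,B$ are invertible linear maps with $|Bz|\ge|Az|$ for all $z$, then $F(BP)\le F(AP)$.*

**Proof.** (a) Consider the motion, parametrized by $[0,\ell]$, that goes straight from $P$ to $Q(t-W)$ in time $\tau$ and then follows the given window. For $\sigma\in[0,\ell]$, let $\gamma_\sigma$ rest at $P$ until time $0$, follow this motion until time $\sigma$, return straight to $P$ in time $\tau$, and stay there. All its metrics are entrywise at least $d_P$.

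If $\sigma\le\sigma'\le\sigma+\tau$, then $\gamma_\sigma$ and $\gamma_{\sigma'}$ agree outside $[\sigma,\sigma'+\tau]$. This interval has length at most $2\tau\le\varepsilon_0$, and both swarms equal $d_P$ at its right end. So they are $\varepsilon_0$-close.

Thus $\gamma_\ell$ is linked to the constant swarm $\gamma_0$, and $|T(\gamma_\ell)|=|F(P)|$. Since $T(\gamma_\ell)\ge F(P)\vee M(\gamma)(t)$, the claim follows.

(b) Subdivide the segment into steps of size at most $\rho$, and apply (a) to constant swarms.

(c) Take the polar decomposition $BA^{-1}=OS$, with $O$ orthogonal. The eigenvalues of $S$ are at least $1$, so $AP\to SAP$. Moreover $d_{SAP}=d_{BP}$. $\square$

**Stretching away from a pair.** For $e=\{x,y\}$ and $\lambda\ge1$, let $P^{e,\lambda}$ be the image of $P$ under the linear map that fixes $P_x-P_y$ and multiplies its orthogonal complement by $\lambda$. The length of $e$ is unchanged. If $P$ is generic, all other distances tend to infinity with $\lambda$.

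**Lemma 2** *If $1\le\lambda\le1+\rho/\|P\|$, then $F(P)=\bigvee_eF(P^{e,\lambda})$.*

**Proof.** Put $Z=\lambda P$. We have $P\to P^{e,\lambda}\to Z$ and $P\to Z$, and each of these moves has size at most $\rho$. A *visit* to $Q$ goes straight from $Z$ to $Q$ and back, in total time $2\tau$.

Let $\gamma_1$ rest at $Z$ except for a visit to $P$ during $[0,2\tau]$. Let $\gamma_2$ rest at $Z$ except for consecutive visits to all the $P^{e,\lambda}$ during $[0,\varepsilon_0]$. These swarms agree outside $[0,\varepsilon_0]$. In both, the minimum length of each pair $e$ on this interval is $d_P(e)$. So they are $\varepsilon_0$-close.

Obtain $\gamma_1'$ from $\gamma_1$ by pausing for time $2W$ at $P$. Obtain $\gamma_2'$ from $\gamma_2$ by pausing for time $2W$ at $Z$ between visits. Each window of $\gamma_2'$ stays on one segment from some $P^{e,\lambda}$ to $Z$. Lemma 1 gives
$$T(\gamma_2')\le\bigvee_eF(P^{e,\lambda})\le F(P)\le T(\gamma_1').$$
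By (6), the two ends have equally many blocks. $\square$

**Lemma 3** *The identity $F(P)=\bigvee_eF(P^{e,\lambda})$ holds for every $\lambda\ge1$.*

**Proof.** Lemma 1(b) gives "$\ge$". For the converse, let $F(P)$ cross a cut $\Sigma$. Put $\eta_j=\rho/(\|P\|+j\rho)$, and construct
$$P_0=P,\qquad P_{j+1}=(P_j)^{e_j,\,1+\eta_j}.$$
By induction $\|P_j\|\le\|P\|+j\rho$. Hence Lemma 2 applies at every step, and we can choose $e_j$ so that $F(P_{j+1})$ still crosses $\Sigma$.

Write $P_j=A_jP$, where $A_j$ is the product of the stretches used. It contracts no vector. For $e=\{x,y\}$, let $\ell_e=\mathbf R(P_x-P_y)$. For every $z\in\mathbf R^m$,
$$\begin{aligned}|A_{j+1}z|^2&=|A_jz|^2+\big((1+\eta_j)^2-1\big)\operatorname{dist}(A_jz,A_j\ell_{e_j})^2\\&\ge|A_jz|^2+2\eta_j\operatorname{dist}(z,\ell_{e_j})^2.\end{aligned}$$
Since $\sum_j\eta_j=\infty$, some pair $e$ has $\sum_{j:\,e_j=e}\eta_j=\infty$. For this $e$ and large $j$,
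$$|A_jz|^2\ge|z|^2+(\lambda^2-1)\operatorname{dist}(z,\ell_e)^2\qquad\text{for all }z.$$
The right side is the squared length of $z$ after the stretch defining $P^{e,\lambda}$. By Lemma 1(c), $F(P_j)\le F(P^{e,\lambda})$. So $F(P^{e,\lambda})$ crosses $\Sigma$. $\square$

By Lemma 1(c), $F(P^{e,\lambda})$ can only become finer as $\lambda$ grows. It is therefore eventually constant. Call its final value $\Phi_e(P)$.

**Lemma 4** *If $P,Q$ are generic and $d_P(e)\le d_Q(e)$, then $\Phi_e(Q)\le\Phi_e(P)$.*

**Proof.** Dilating $P$ can only refine $\Phi_e(P)$, and isometries do not change it. So we may assume that $e=\{x,y\}$, $P_x=Q_x=0$ and $P_y=Q_y=w$. The case $n=2$ is then trivial, so let $n\ge3$.

Let $\mathcal U$ be the space of injective maps $U:X\setminus\{y\}\to\mathbf R^m$ with $U_x=0$. It is path-connected because $m\ge2$. Let $\mu(U)$ be the smallest distance in $U$, and let $[U]$ be the extension of $U$ by $y\mapsto w$.

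*Claim. If $U,U'\in\mathcal U$, $\mu(U)\ge4|w|$ and $\|U-U'\|\le\mu(U)/8$, then $[U]\to[2U']$.*

The pair $e$ does not move. For any other pair, let $\Delta$ be its difference vector in $[U]$, and write its difference vector in $[2U']$ as $2\Delta+\xi$. Put $\mu=\mu(U)$.

- If the pair avoids $y$, then $|\Delta|\ge\mu$ and $|\xi|\le\mu/2$.
- If it contains $y$, then $|\Delta|\ge\mu-|w|\ge3\mu/4$ and $|\xi|\le|w|+\mu/4\le\mu/2$.

In both cases $\langle\Delta,\Delta+\xi\rangle\ge0$. This proves the claim.

Write $P^{e,\lambda}=[\lambda U^\lambda]$ and $Q^{e,\lambda}=[\lambda V^\lambda]$. As $\lambda\to\infty$, the maps $U^\lambda,V^\lambda$ converge to the orthogonal projections $U^\infty,V^\infty$ of $P,Q$ onto $w^\perp$, restricted to $X\setminus\{y\}$. By genericity these lie in $\mathcal U$.

Sampling a path between them gives $\mu_0>0$ and points $U_0=U^\infty,U_1,\dots,U_q=V^\infty$, with $q\ge1$, such that
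$$\mu(U_i)>\mu_0\qquad\text{and}\qquad\|U_i-U_{i+1}\|<\mu_0/8.$$
For large $\lambda$, these inequalities survive when we replace $U_0$ by $U^\lambda$ and $U_q$ by $V^{2^q\lambda}$, and also $\lambda\mu_0\ge4|w|$. The claim then gives
$$P^{e,\lambda}=[\lambda U_0]\to[2\lambda U_1]\to\dots\to[2^q\lambda U_q]=Q^{e,2^q\lambda}.$$
Apply Lemma 1(b) to each arrow and let $\lambda\to\infty$. $\square$

### Proof of Theorem 1.

By Lemma 4, there is an order-reversing map $F_e$ with $\Phi_e(P)=F_e(d_P(e))$ for generic $P$. Letting $\lambda\to\infty$ in Lemma 3 gives (4). $\square$

### Proof of Theorem 2.

We abbreviate $C_\delta(d_P)$ to $C_\delta(P)$, and similarly for $C_{<\delta}$.

**The threshold.** For generic $P$ and large $\lambda$, every point outside $e$ is remote from all others in $P^{e,\lambda}$. Since $M$ is isolating, $F_e(r)$ is either discrete or has $e$ as its only non-singleton block. The set of $r$ for which the latter holds is downward closed in $(0,\infty)$ and bounded by $r_0$. By symmetry it does not depend on $e$. Let $\delta$ be its supremum, or $0$ if it is empty. Then
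$$C_{<\delta}(P)\le F(P)\le C_\delta(P)\qquad\text{for generic }P.$$

Now let $P$ be arbitrary. For small $\eta>0$, the relations $(1-\eta)P\to P\to(1+\eta)P$ hold with strict inequalities in (7), so they survive perturbation. Hence there are generic $P^-,P^+$ arbitrarily near $P$ such that $P\to P^+$, and $P^-\to Q$ for all $Q$ in some neighborhood of $P$. Choose them so near that
$$\|P-P^-\|<\rho,\qquad C_\delta(P^-)\le C_\delta(P),\qquad C_{<\delta}(P)\le C_{<\delta}(P^+).$$
Lemma 1 yields two facts.

(i) $F(P)\ge F(P^+)\ge C_{<\delta}(P)$.

(ii) $P$ has a neighborhood such that $M(\gamma)(t)\le F(P^-)\le C_\delta(P)$ whenever the window at $t$ stays in that neighborhood.

**The first inequality in (5).** Let $\gamma=d_{P(\cdot)}$ and $\Pi=\bigvee_{[t]^W}C_\delta(\gamma)$. Call a configuration $Q$ *separated* if $C_\delta(Q)\le\Pi$. All configurations in the window at $t$ are separated.

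There is a separated $Q$ with $F(Q)=\Pi$. If $\delta>0$, place the blocks of $\Pi$ in tiny clumps far apart, and use (i) and (ii). If $\delta=0$, then $\Pi$ is discrete and any $Q$ works.

We can join $P(t+W)$ to $Q$ by a polygonal path of separated configurations. Take any polygonal path of configurations between them, which exists because $m\ge2$. Dilate it by a factor at least $1$ so that all distances along it exceed $\delta$. Then connect its ends to $P(t+W)$ and $Q$ by dilations.

Let $\gamma'$ rest at $P(t-W)$, follow the window at $t$, follow this path, and then rest at $Q$ forever. The configurations it visits form a compact set, which is covered by their neighborhoods from (ii). Each window of $\gamma'(\cdot/\lambda)$ has diameter at most $2Wv/\lambda$. For large $\lambda$, it therefore lies in one of these neighborhoods. Hence
$$T(\gamma'(\cdot/\lambda))\le\Pi=F(Q)\le T(\gamma').$$
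By (6), $T(\gamma')=\Pi$. In particular $M(\gamma)(t)\le\Pi$.

**The second inequality in (5).** We may take $t=0$. Suppose that $C_{<\delta}(\gamma(0))$ crosses a cut $\Sigma$, while $M(\gamma)$ does not cross it on $[-W,W]$. Then $\delta>0$. By comparability, there is $\eta>0$ such that $M(\gamma)$ does not cross $\Sigma$ on $[-W-\eta,W+\eta]$.

Change $\gamma$ after time $2W+\eta$ so that it eventually rests at a configuration $Q$ with $F(Q)=\Sigma$. This does not affect the output on $[-W-\eta,W+\eta]$.

For $s\in[0,W]$, insert a pause occupying $[-s,s]$:
$$\gamma_s(t)=\gamma\big(\operatorname{sign}(t)\max\{|t|-s,0\}\big).$$
When $|t|\ge s+W$, the window of $\gamma_s$ at $t$ equals the window of $\gamma$ at $t-s\operatorname{sign}(t)$. Therefore
$$M(\gamma_s)(t)\le\Sigma\qquad\text{whenever }s+W\le|t|\le s+W+\eta.\tag{8}$$
Call $s$ *quiet* if $M(\gamma_s)(t)\le\Sigma$ for all $|t|\le s+W+\eta$. Then $0$ is quiet. On the other hand $W$ is not, because $M(\gamma_W)(0)=F(P(0))$ crosses $\Sigma$ by (i).

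By stability, choose $0<\varepsilon\le\eta/2$ so that $\varepsilon$-close swarms have outputs at distance less than $\eta/2$. Let $s$ be quiet and $s\le s'\le\min\{s+\varepsilon,W\}$. There is an $(\eta/2)$-correspondence $R$ between $M(\gamma_{s'})$ and $M(\gamma_s)$. Both formigrams eventually equal $\Sigma$, so $\Sigma\le_R\Sigma$. Since $R$ is onto, it either preserves the two sides of $\Sigma$ or swaps them.

If $M(\gamma_{s'})(t)$ crossed $\Sigma$ for some $|t|\le s'+W$, then $M(\gamma_s)$ would cross $\Sigma$ somewhere in $[t]^{\eta/2}$. This is impossible because $s$ is quiet. Together with (8), this shows that $s'$ is quiet. After finitely many steps, $W$ is quiet, a contradiction.

**The remaining assertions.** If no distance function of $\gamma$ has a local minimum with value $\delta$, then $C_\delta(\gamma)(t)\le\bigvee_{[t]^\eta}C_{<\delta}(\gamma)$ for every $\eta>0$. By (5), the identity is a $(W+\eta)$-correspondence between $M(\gamma)$ and $C_\delta(\gamma)$.

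If $W=0$, then $M$ applies $F$ at every instant, and $F(P)\le C_\delta(P)$. Apply comparability to a swarm that passes through $P$ by dilation. For small $\eta>0$ this gives
$$F(P)\ge F((1-\eta)P)\ge C_{<\delta}((1-\eta)P)\ge C_\delta(P).\qquad\square$$

## Appendix B

### Proof of Theorem 3.

Put $\tau=W+2\Lambda/v$, $\eta=L\tau$ and $Z=E_{2\Lambda}$. All metrics below are entrywise at most $Z$. Any two of them can be interpolated linearly in time $2\Lambda/v$.

Fix a cut $\Sigma$ and write
$$h(c)=\mathrm{gap}_\Sigma(H(c)),\qquad g(\gamma)=\inf_t\mathrm{gap}_\Sigma(H(\gamma)(t)).$$
If $\gamma,\gamma'$ are $\varepsilon$-close, then $|g(\gamma)-g(\gamma')|\le L\varepsilon$.

**Approximate monotonicity.** For $c\le c'$, let $\psi_{c,c'}$ alternate periodically between $c$ and $c'$. It rests for time $2W$ at each and takes time $2\Lambda/v$ for each linear transition. It is $\tau$-close to the constant DMS $c$, and it has a window constant at $c'$. Thus
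$$h(c)-\eta\le g(\psi_{c,c'})\le h(c').\tag{9}$$
For an ultrametric $u$, the value $u(x,y)$ is the largest gap of a cut separating $x$ from $y$. Since (9) holds for every cut,
$$c\le c'\quad\Longrightarrow\quad H(c)\le H(c')+\eta.\tag{10}$$

**Approximate splitting.** We claim that, for metrics $c,c_1,c_2$,
$$c=\min(c_1,c_2)\quad\Longrightarrow\quad\min\{h(c_1),h(c_2)\}\le h(c)+3\eta.\tag{11}$$
Here a *visit* to $c$ moves linearly from $Z$ to $c$ in time $2\Lambda/v$, rests for time $2W$, and returns in the same way. It lasts $2\tau$. Let $\varphi_c$ equal $Z$ except for one visit to $c$, centered at time $0$. It has a window constant at $c$, and all its windows occur in $\psi_{c,Z}$. By (9),
$$h(c)-\eta\le g(\varphi_c)\le h(c).$$

Let $\gamma$ equal $Z$ except for visits to $c_1$ and $c_2$, centered at $-(\tau+W)$ and $\tau+W$. Then $\gamma$ is $2\tau$-close to $\varphi_c$. Indeed, both lie between $c$ and $Z$ at all times, and:

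- $\gamma(t)\ne Z$ only if $|t|\le2\tau+W$. Such a $t$ is within $2\tau$ of $[-W,W]$, where $\varphi_c=c$.
- $\varphi_c(t)\ne Z$ only if $|t|\le\tau$. Such a $t$ is within $2\tau$ of both $-\tau$ and $\tau$, where $\gamma$ equals $c_1$ and $c_2$.

The two visits in $\gamma$ are $2W$ apart, so each window of $\gamma$ occurs in $\varphi_{c_1}$ or $\varphi_{c_2}$. Hence
$$\min_ih(c_i)-\eta\le g(\gamma)\le g(\varphi_c)+2\eta\le h(c)+2\eta,$$
which is (11).

**From a clique to one edge in two steps.** If $\Lambda\le6\eta$, then (10) gives $H(d)\le H(E_\Lambda)+\eta\le7\eta$, and we are done. Otherwise let $6\eta<r\le\Lambda$. For a graph $\Gamma$ on $X$, let $c_\Gamma$ be the metric equal to $r$ on edges and $2r$ on non-edges.

Fix $a\in X$. Let $S$ be the star of all pairs containing $a$, and let $\bar S$ be its complement. Then $E_r=\min(c_S,c_{\bar S})$. Apply (11) to the cut isolating $a$. Normalization gives $h(E_r)=r$ and $h(c_{\bar S})\ge2r>r+3\eta$. So $h(c_S)\le r+3\eta$, which means that
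$$H(c_S)(a,b)\le r+3\eta\qquad\text{for some }b\ne a.$$

Let $Z_{ab}$ be $Z$ with the length of $\{a,b\}$ reduced to $r$. Then $c_S=\min(Z_{ab},c_{S-ab})$. Apply (11) to the cut isolating $b$. Now $h(c_S)\le r+3\eta$ and $h(c_{S-ab})\ge2r>r+6\eta$, so $h(Z_{ab})\le r+6\eta$. For $z\notin\{a,b\}$, normalization gives $H(Z_{ab})(b,z)\ge2\Lambda>r+6\eta$. Therefore
$$H(Z_{ab})(a,b)\le r+6\eta.$$
By symmetry this holds for every pair.

If $d(x,y)\le r$, then $d\le Z_{xy}$, and (10) gives $H(d)(x,y)\le r+7\eta$. Taking the infimum over admissible $r$,
$$H(d)(x,y)\le\max\{d(x,y),6\eta\}+7\eta\le d(x,y)+13\eta.$$
Apply this to each step of a chain realizing $\mathrm{SL}(d)(x,y)$, and use the ultrametric inequality for $H(d)$. $\square$

### Proof of Theorem 4.

We give two methods of the form $H(\gamma)(t)=\mathrm{SL}(w_t)$, where $w_t$ is a function on pairs computed from $\gamma$. Let $\gamma,\gamma'$ be $\varepsilon$-close with slack, with weights $w,w'$. Given $t$ and $e=\{x,y\}$, choose $s\in[t]^\varepsilon$ such that
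$$\gamma'(s)(e)\le\gamma(t)(e)+\varepsilon.$$
Since $\mathrm{SL}$ preserves gaps, $L$-stability follows once we show that $w'_s(e)\le w_t(e)+L\varepsilon$.

**Using the speed limit.** Put $\kappa=\min\{1,(L-1)/(2v)\}$ and
$$w_t=(1-\kappa)\gamma(t)+\kappa\,\gamma(t)^*.$$
Every distance of $\gamma'$ varies by at most $2v\varepsilon$ on $[t]^\varepsilon$. So $\gamma'(s)\le\gamma(t)+(1+2v)\varepsilon$ entrywise, and the same inequality holds after applying $*$. Thus
$$w'_s(e)\le w_t(e)+(1+2\kappa v)\varepsilon\le w_t(e)+L\varepsilon.$$
The case $\kappa=1$ is the HDBSCAN hierarchy applied at every instant.

**Using the horizon.** Put $\kappa=(L-1)/2$. Let $\gamma_{t,a}$ be the entrywise minimum of $\gamma$ over $[t]^a$. For $0\le a\le W$, define
$$f_{t,a}(e)=\max\{\gamma(t)(e),\ \mathrm{core}_{\gamma_{t,a}}(x),\ \mathrm{core}_{\gamma_{t,a}}(y)\}+\kappa a,$$
and set
$$w_t(e)=\min\Big\{\gamma(t)(e)+\kappa W,\ \min_{0\le a\le W}f_{t,a}(e)\Big\}.$$
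We compare $w'_s(e)$ with each term of this minimum.

- For the first term, $w'_s(e)\le\gamma'(s)(e)+\kappa W\le\gamma(t)(e)+\kappa W+\varepsilon$.
- If $a+2\varepsilon\le W$, then $[s]^{a+2\varepsilon}\supset[t]^{a+\varepsilon}$ gives $\gamma'_{s,a+2\varepsilon}\le\gamma_{t,a}+\varepsilon$. Hence $w'_s(e)\le f'_{s,a+2\varepsilon}(e)\le f_{t,a}(e)+(1+2\kappa)\varepsilon$.
- If $a+2\varepsilon>W$, then $w'_s(e)\le\gamma(t)(e)+\varepsilon+\kappa(a+2\varepsilon)\le f_{t,a}(e)+(1+2\kappa)\varepsilon$.

As $1+2\kappa=L$, this method is $L$-stable for every speed limit. On a constant DMS $d$, its weight is $\min\{d+\kappa W,d^*\}$.

**The departure from single linkage.** Both methods commute with permutations. On a constant DMS $d$, both have $w\ge d$, with equality when $d=E_r$. So both are normalized.

Let $d$ have one pair $e$ of length $r<\Lambda$ and all other distances equal to $\Lambda$. Then $d^*=E_\Lambda$. As $r\to0$, the difference $H(d)(e)-\mathrm{SL}(d)(e)$ tends to $\min\{\Lambda,(L-1)\Lambda/(2v)\}$ for the first method, and to $\min\{\Lambda,(L-1)W/2\}$ for the second. Choose the method with the larger limit. $\square$
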